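\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\tR}{\tilde{R}}
\newcommand{\tbR}{\tilde{\mathbf{R}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\reg}{\operatorname{reg}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{Nash Equilibria of Surrogate Games for Rate Metrics:\\ Existence and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several methods for training with rate metrics set up a game in which the model minimizes a convex surrogate while the multipliers respond to the true rates. These methods reach a coarse-correlated equilibrium, which gives a randomized classifier. We ask what the Nash equilibria of the game offer and whether they can be computed, and we answer both questions for linear support vector machines (SVMs). On non-degenerate continuous data there is an equilibrium with a single deterministic classifier. Under any number of two-sided parity constraints, there is one that satisfies all of them, although their surrogate relaxation is infeasible. Finding an equilibrium takes polynomial time with two rates and is PPAD-complete with three, for every smooth strictly convex metric. Finding a feasible equilibrium takes polynomial time with one parity constraint and is PPA-complete with two, already for equalized odds. The main tool is a universality theorem: the true error rates of a weighted SVM can approximate any piecewise-linear circuit of its weights, on a data set of polynomial size.
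\end{abstract}

\section{Introduction}
A classifier is often judged by several error rates at once. One may care about its worst error over a set of groups, about a non-linear mean of its per-class errors, or about whether two groups have similar false positive and false negative rates \cite{HPS}. A common way to train for such goals is to give each rate a weight, minimize the weighted convex loss, measure the true rates, and adjust the weights.

Narasimhan, Cotter and Gupta \cite{NCG}, building on Cotter et al.\ \cite{CJS}, model this loop as a game between the model, the multipliers and a vector of slack variables. Their algorithms are of two kinds. With an oracle for the weighted 0-1 loss the game is zero-sum, and they find a Nash equilibrium. Without an oracle the model uses a surrogate while the multipliers still see the true rates. This game is not zero-sum, and they find only a coarse-correlated equilibrium. That is a statement about averages over a training run. It does not say that the weights can ever settle.

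In this paper we study the Nash equilibria of the second game. These are the resting points of the loop: the classifier is optimal for the weights, and its true rates give no reason to change them. We show that such a point gives, with one deterministic classifier, the guarantees that \cite{NCG} prove for a mixture. For parity constraints it gives feasibility where their theorems do not apply.

We then determine how hard these points are to find. If the weights have one degree of freedom, bisection suffices. If they have two, the problem is complete for PPAD in the case of a metric, and for PPA in the case of parity constraints. These are the classes that capture the theorems of Brouwer and of Borsuk and Ulam \cite{Pap}. The input is just an unweighted training set, and the learner is an ordinary SVM.

\subsection{Related work}
Oracle-based methods solve a zero-sum game \cite{ABDLW,NRT}, so the question does not arise for them. The surrogate game was introduced in \cite{CJS} and extended to non-linear metrics in \cite{NCG}. Both papers analyze correlated notions of equilibrium and output a mixture. Such a mixture can be made deterministic by hashing \cite{CGN}, but the result is no longer a linear classifier. We know of no earlier result on the complexity of Nash equilibria in this game.

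The closest positive result is that of Lohaus et al.\ (2020) \cite{LPL}. For one fairness constraint, they show that the true disparity is continuous in the weight of a convex penalty, and they locate a zero by binary search when the endpoints have opposite signs. Our two polynomial-time cases use the same idea. Our existence theorem allows any number of constraints and needs no sign condition. Jo et al.\ (2022) \cite{JSL} use the Borsuk--Ulam theorem to show that a perfectly fair halfspace exists. We apply it to the multipliers, so that the fair classifier is also the output of weighted training.

Surrogate minimizers can have large 0-1 error \cite{BLSS}, and the solution path of an SVM can have exponentially many bends \cite{GJM}. We show that the true rates along the path can be prescribed. This is an analogue of the Sonnenschein--Mantel--Debreu theorem on excess demand \cite{Deb}. Anagnostides et al.\ (2026) \cite{ACPSY} prove PPAD-hardness for stable points of retraining in performative prediction. There the data distribution reacts to the model, whereas here the data are fixed and only three weights move.

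Our reductions borrow several ideas. Simulating gates with exponentially decreasing weights goes back to Krentel \cite{Kre}, and was used for linear and quadratic programs by Mehta \cite{Meh} and Fearnley et al.\ \cite{FGHS}. The division of a grid into four classes also appears in \cite{FGHS}. Averaging over copies of a circuit is from \cite{DGP}, and running a circuit with a reference value of unknown sign is from work on consensus halving \cite{FG}. The new step is to build the gates from pairs of training examples that cancel in every true rate, so that they can be shared by all groups.

\section{Problem Setup and Contributions}
\textbf{Notations.} We write $\Delta_K$ for the probability simplex in $\R^K$, and $\U\{\cdots\}$ for the uniform distribution on a multiset. Projection onto $[-\tau,\tau]$ is $\clip_\tau$, and $\clip=\clip_1$. A weighted sum of distributions denotes their mixture.

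We consider linear models and represent a labeled example $(x,y)$ by $z=yx\in\R^d$. For a distribution $D$ of such vectors with $\E\|z\|_2<\infty$, the error rate and its surrogate are
\[
R(\theta;D)=\P(\theta\cdot z<0)+\tfrac12\P(\theta\cdot z=0),
\qquad
\tR(\theta;D)=\E(1-\theta\cdot z)_+ +\tfrac12\|\theta\|_2^2 .
\]
So ties are broken by a fair coin, and $\tR\ge R$ is the SVM objective. Any other regularization constant can be absorbed by scaling the features. The unique minimizer $\theta(D)$ of $\tR(\cdot\,;D)$ has norm at most $\sqrt2$, and we take the model space $\Theta$ to be the ball of radius $2$.

A stochastic model $\mu$ is a distribution on $\Theta$, and its rates are expectations over $\theta\sim\mu$. Its regret is $\reg(\mu;D)=\tR(\mu;D)-\tR(\theta(D);D)$. We write $D^-$ for the law of $-z$, and $D^+=D$. We call $D$ \emph{continuous} if every hyperplane through the origin has probability zero.

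In all computational statements, each distribution is uniform on a given multiset of rational points. Numbers, including the accuracy $\epsilon$, are written in binary. The output $\mu$ has finite support.

\subsection{Rate Metrics as Objective}
Given $D_1,\dots,D_K$, let $\bR(\theta)$ and $\tbR(\theta)$ be the vectors of rates and surrogates. The goal is to minimize $\psi(\bR(\theta))$. We assume that $\psi:\R_+^K\to\R$ is convex and non-decreasing, and that at each point of $[0,1]^K$ it has a subgradient in $\Lambda=\{\lambda\in\R^K_+:\|\lambda\|_1\le L\}$. In particular, it is $L$-Lipschitz on the cube for the $\ell_\infty$-norm.

The game of \cite[Algorithm 2]{NCG} is built on the Lagrangian $\psi(\xi)+\lambda\cdot(\bR(\theta)-\xi)$. The $\xi$-player minimizes it, the $\lambda$-player maximizes it, and the $\theta$-player minimizes $\lambda\cdot\tbR(\theta)$.

\begin{defn}
A triple $(\mu,\xi,\lambda)$ with $\xi\in\R_+^K$ and $\lambda\in\Lambda$ is an \emph{$\epsilon$-Nash equilibrium} if
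\begin{align}
\lambda\cdot\tbR(\mu)&\le\min_{\theta\in\Theta}\lambda\cdot\tbR(\theta)+\epsilon,\label{n1}\\
\psi(\xi)-\lambda\cdot\xi&\le\inf_{r\in\R_+^K}\{\psi(r)-\lambda\cdot r\}+\epsilon,\label{n2}\\
\lambda\cdot(\bR(\mu)-\xi)&\ge\max_{\lambda'\in\Lambda}\lambda'\cdot(\bR(\mu)-\xi)-\epsilon.\label{n3}
\end{align}
\end{defn}
Mixed strategies for $\xi$ and $\lambda$ can be replaced by their means, so this loses no generality. For $p\in\Delta_K$ we put $D_p=\sum_kp_kD_k$ and $\theta(p)=\theta(D_p)$.

\subsection{Parity Constraints}
Let $D_0$ be the training distribution, and let $(A_j,B_j)$, $j\in[J]$, be pairs of distributions of feature vectors. The disparity $\Gamma_j(\theta)$ is the probability of a positive prediction under $A_j$ minus that under $B_j$. We require $|\Gamma_j|\le\tau$ for a fixed rational $\tau\in(0,1)$. Demographic parity for two groups has $J=1$. Equalized odds has $J=2$: the first pair consists of the positive examples of the two groups, and the second of their negative examples.

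Put $D_j=\frac12A_j^-+\frac12B_j$. Then $R(\theta;D_j^\pm)=(1\pm\Gamma_j(\theta))/2$, so the constraints are the linear rate constraints $R(\theta;D_j^\pm)\le(1+\tau)/2$. These need no slack variables. Two opposite constraints cannot both be tight, so we use one signed multiplier for each pair. As in \cite{CJS}, the objective also gets a multiplier, and the vector is normalized:
\[
\mathcal H=\{\lambda\in\R^{1+J}:\lambda_0\ge0,\ \|\lambda\|_1=1\},\qquad
D_\lambda=\sum_{j:\lambda_j\neq 0}|\lambda_j|\,D_j^{\operatorname{sign}\lambda_j}.
\]

\begin{defn}
A pair $(\mu,\lambda)$ with $\lambda\in\mathcal H$ is a \emph{feasible $\epsilon$-equilibrium} if
\[
\reg(\mu;D_\lambda)\le\epsilon,\qquad |\Gamma_j(\mu)|\le\tau+\epsilon,\qquad \lambda_j\Gamma_j(\mu)\ge\tau|\lambda_j|-\epsilon\qquad(j\in[J]).
\]
\end{defn}
For $\epsilon=0$ these are the Nash equilibria of the proxy-Lagrangian game of \cite{CJS} that satisfy the true constraints. If $\lambda_0>0$, dividing by $\lambda_0$ gives an equilibrium of the Lagrangian game of \cite{NCG}, provided that its multiplier set is large enough. The last condition is complementary slackness. It says that the model is not over-constrained: a constraint carries weight only if it is tight.

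\subsection{Limitations of Existing Guarantees}\label{sec:lim}
The guarantees in \cite{CJS,NCG} concern a mixture of iterates. With constraints, they also need a model that satisfies the surrogate constraints. For two-sided parity there is no such model, since $(1-t)_++(1+t)_+\ge2$ gives
\[
\tR(\theta;D_j^+)+\tR(\theta;D_j^-)\ge2>1+\tau\qquad\text{for every }\theta.
\]
Those guarantees therefore leave open whether any choice of multipliers gives a fair classifier.

\subsection{Our Contributions}
Table~\ref{tab:main} summarizes the computational results.
\begin{itemize}
\item On non-degenerate continuous data, a deterministic equilibrium exists for every metric (Theorem~\ref{thm:exist}), and a feasible one exists for every set of parity constraints (Theorem~\ref{thm:fair}).
\item The map from the weights to the true rates of an SVM is computationally universal (Theorem~\ref{thm:univ}).
\item Computing an equilibrium becomes hard at exactly three rates (Theorem~\ref{thm:ppad}) or two parity constraints (Theorem~\ref{thm:ppa}).
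\item With many groups, it is PPAD-hard to find \emph{any} linear classifier that nearly matches a mixture of reweighted SVMs, on instances where one is guaranteed to exist (Theorem~\ref{thm:many}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Complexity of finding an $\epsilon$-Nash equilibrium (top) or a feasible $\epsilon$-equilibrium (bottom).}
\label{tab:main}
\vspace{5pt}
\begin{tabular}{llll}
\toprule
\textbf{Problem}&\textbf{Size}&\textbf{Accuracy}&\textbf{Complexity}\\
\midrule
Any smooth metric&$K=2$&$\epsilon$ in binary&polynomial\\
Any smooth strictly convex metric&fixed $K\ge3$&$\epsilon$ in binary&PPAD-complete\\
Worst-group error&$K$ in the input&$\epsilon=\Theta(K^{-2})$&PPAD-hard\\
\midrule
Parity, e.g.\ demographic parity&$J=1$&$\epsilon$ in binary&polynomial\\
Parity, e.g.\ equalized odds&$J=2$&$\epsilon$ in binary&PPA-complete\\
\bottomrule
\end{tabular}
\end{table}

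\section{Equilibria for a Rate Metric Objective}
We first show what an equilibrium provides, and then turn to the cost of finding one.

\subsection{A Deterministic Equilibrium}
\begin{thm}\label{thm:exist}
Suppose that $D_1,\dots,D_K$ are continuous and that the convex hull of their means does not contain $0$. Then there is an exact Nash equilibrium $(\hat\theta,\xi,\lambda)$ with a deterministic model. Let $\rho=\lambda\cdot\bR(\hat\theta)-\inf_\theta\lambda\cdot\bR(\theta)$. Every such equilibrium satisfies
\[
\psi(\bR(\hat\theta))\le\inf_{\theta\in\Theta}\psi(\tbR(\theta))
\qquad\text{and}\qquad
\psi(\bR(\hat\theta))\le\inf_{\mu}\psi(\bR(\mu))+\rho .
\]
\end{thm}
The proof, a short application of Kakutani's theorem, is in Appendix~\ref{app:exist}. The two bounds are the limits of Theorems 2 and 1 of \cite{NCG}, respectively. Here one classifier attains both, and the SVM has to be a good cost-sensitive learner for only one weight vector.

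\subsection{True Rates as a Function of the Weights}
For an exact cost-sensitive oracle, the map from weights to rates is a supergradient of a concave function. For an SVM it has no such structure. A \emph{linear circuit} is a circuit whose gates are rational constants, addition, multiplication by a rational constant, $\max$ and $\min$.

\begin{thm}\label{thm:univ}
Let a linear circuit compute $f:\Delta_K\to[0,1]^K$, and let $\gamma\in(0,1)$. In time polynomial in the size of the circuit and $1/\gamma$, one can construct data sets $D_1,\dots,D_K$ and a rational $\delta>0$ such that, for all $p\in\Delta_K$ and all $\mu$,
\[
\reg(\mu;D_p)\le\delta\quad\Longrightarrow\quad\|\bR(\mu)-f(p)\|_\infty\le\gamma .
\]
In particular, $\|\bR(\theta(p))-f(p)\|_\infty\le\gamma$ for all $p$. Moreover, $R_k(\theta)\ge\gamma/14$ for all $k$ and $\theta$.
\end{thm}
The proof is in Appendix~\ref{app:univ}. A pair of examples $\pm z$ contributes exactly one error, whatever the model. Its hinge loss, however, is $2+(|\theta\cdot z|-1)_+$, which acts as a wall. The regularizer pushes a fresh coordinate of $\theta$ toward zero until it meets the wall, and this evaluates one gate. Examples of very small norm then turn the outputs into error rates while barely affecting training.

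\begin{rem}[\textbf{Arbitrary responses}]
Linear circuits approximate every continuous map on $\Delta_K$. So any continuous response to reweighting occurs, up to error $\gamma$, on some data set. For example, the error of each group can be close to its weight, so that upweighting a group hurts it.
\end{rem}

\subsection{Case of Few Rates}
Here $K$ and $\psi$ are fixed. We call $\psi$ \emph{smooth} if it has subgradients $\nabla\psi(r)\in\Lambda$ that are Lipschitz in $r\in[0,1]^K$ and can be computed to any number of bits in polynomial time.

\begin{thm}\label{thm:ppad}
Consider the problem of finding an $\epsilon$-Nash equilibrium, given $D_1,\dots,D_K$ and $\epsilon$.
\begin{enumerate}
\item[(a)] If $\psi$ is smooth, the problem is in PPAD. If also $K=2$, it can be solved in polynomial time.
\item[(b)] If $K\ge3$ and $\psi$ is strictly convex on $[0,1]^K$, the problem is PPAD-hard.
\end{enumerate}
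\end{thm}
The proof is in Appendix~\ref{app:ppad}. Strict convexity is a standing assumption in \cite{NCG}, so the hardness does not depend on an unusual choice of metric.

\begin{rem}[\textbf{Role of precision}]
The hard instances have exponentially small $\epsilon$ and features of very different scales. Some large numbers are unavoidable. For fixed $K$ and smooth $\psi$, a grid search over the map in the proof of (a) takes time polynomial in the input size, $1/\epsilon$ and the largest feature norm.
\end{rem}

\subsection{Case of Many Rates}
When $K$ grows, hardness needs no large numbers, and it applies to classifiers that are not part of an equilibrium. We take the worst-group error $\psi(r)=\max_kr_k$, with $L=1$.

\begin{thm}\label{thm:many}
There is a family of instances in which each group has $O(1)$ examples, each of norm at most $1$ with at most two non-zero coordinates of $O(\log K)$ bits, and the following hold.
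\begin{enumerate}
\item[(a)] Every weighted SVM has small weighted error: $p\cdot\bR(\theta(p))\le0.252$ for all $p\in\Delta_K$.
\item[(b)] For some $\epsilon=\Theta(K^{-2})$, an $\epsilon$-Nash equilibrium exists, and each one gives a deterministic classifier $\hat\theta=\theta(\lambda/\|\lambda\|_1)$ with $\max_kR_k(\hat\theta)\le0.26$.
\item[(c)] Finding any $\theta\in\R^d$ with $\max_kR_k(\theta)\le0.27$ is PPAD-hard.
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app:many}.

\begin{rem}[\textbf{Randomization saves computation}]
By (a), multiplicative weights \cite{FS} finds a mixture of $O(\log K)$ SVMs with worst-group error at most $0.26$. By (b), a single SVM meets the same bound. On these instances a stochastic classifier is needed only to meet the bound efficiently.
\end{rem}

\section{Equilibria for Parity Constraints}
\subsection{A Feasible Equilibrium}
A fixed-point theorem would give an equilibrium here too, but its classifier might violate the constraints. Feasibility comes from a symmetry. When $\lambda_0=0$, negating the multipliers negates the trained model, and so negates every disparity.

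\begin{thm}\label{thm:fair}
Suppose that $D_1,\dots,D_J$ are continuous and that the means of $D_0,\dots,D_J$ are linearly independent. Then there is a $\lambda\in\mathcal H$ for which $\hat\theta=\theta(D_\lambda)$ is non-zero and
\[
|\Gamma_j(\hat\theta)|\le\tau,\qquad\lambda_j\Gamma_j(\hat\theta)=\tau|\lambda_j|\qquad(j\in[J]).
\]
If $\lambda_0>0$ and $\hat\theta$ minimizes $R(\cdot\,;D_\lambda)$ to within $\rho$, then $R(\hat\theta;D_0)\le R(\mu;D_0)+\rho/\lambda_0$ for every $\mu$ that satisfies the constraints.
\end{thm}
The proof is in Appendix~\ref{app:fair}. The groups may overlap, and group membership need not be a feature. The theorem does not exclude $\lambda_0=0$, and in that case it makes no claim about accuracy.

\subsection{Case of One or Two Constraints}
\begin{thm}\label{thm:ppa}
Fix $\tau\in(0,1)$. Finding a feasible $\epsilon$-equilibrium takes polynomial time for $J=1$ and is PPA-complete for $J=2$. Hardness holds when the constraints are equalized odds for two groups and $D_0$ is the whole training set.
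\end{thm}
The proof is in Appendix~\ref{app:ppa}.

\begin{rem}[\textbf{What is hard}]
A constant classifier satisfies equalized odds, so fairness alone is easy. The hard task is to choose weights for which the trained SVM is fair. The reduction does not use complementary slackness, and it applies to a tolerance as loose as $\tau=0.99$. Unless PPA has polynomial-time algorithms, the binary search of \cite{LPL} therefore has no analogue that solves this task for two constraints in time polynomial in the input size and $\log(1/\epsilon)$.
\end{rem}

\section{Conclusion}
The surrogate game has deterministic equilibria that match the known guarantees for mixtures and that satisfy parity constraints with infeasible relaxations. They can be computed efficiently when the weights have one degree of freedom. With two, the problem is PPAD-complete for metrics and PPA-complete for parity. This gives a reason for the use of coarse-correlated equilibria and stochastic classifiers in earlier work. Our gates rely on the kink of the hinge loss, and we leave open whether the same thresholds hold for logistic regression on unweighted data.

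\begin{thebibliography}{99}
\bibitem{ABDLW} A. Agarwal, A. Beygelzimer, M. Dud\'ik, J. Langford, and H. Wallach. A reductions approach to fair classification. In \emph{ICML}, 2018.
\bibitem{ABB} J. Aisenberg, M. L. Bonet, and S. Buss. 2-D Tucker is PPA complete. \emph{J. Comput. Syst. Sci.}, 2020.
\bibitem{ACPSY} I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, and J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.
\bibitem{BLSS} S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In \emph{ICML}, 2012.
\bibitem{CD} X. Chen and X. Deng. On the complexity of 2D discrete fixed point problem. \emph{Theor. Comput. Sci.}, 2009.
\bibitem{CGN} A. Cotter, M. Gupta, and H. Narasimhan. On making stochastic classifiers deterministic. In \emph{NeurIPS}, 2019.
\bibitem{CJS} A. Cotter, H. Jiang, and K. Sridharan. Two-player games for efficient non-convex constrained optimization. In \emph{ALT}, 2019.
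\bibitem{DGP} C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou. The complexity of computing a Nash equilibrium. \emph{SIAM J. Comput.}, 2009.
\bibitem{Deb} G. Debreu. Excess demand functions. \emph{J. Math. Econ.}, 1974.
\bibitem{DFHM} A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In \emph{FOCS}, 2022.
\bibitem{EY} K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. \emph{SIAM J. Comput.}, 2010.
\bibitem{FGHS} J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. In \emph{STOC}, 2024.
\bibitem{FG} A. Filos-Ratsikas and P. W. Goldberg. Consensus halving is PPA-complete. In \emph{STOC}, 2018.
\bibitem{FS} Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. \emph{Games Econ. Behav.}, 1999.
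\bibitem{GJM} B. G\"artner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. \emph{J. Comput. Geom.}, 2012.
\bibitem{HPS} M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. In \emph{NIPS}, 2016.
\bibitem{JSL} C. Jo, J. Sohn, and K. Lee. Breaking fair binary classification with optimal flipping attacks. arXiv:2204.05472, 2022.
\bibitem{KTK} M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. Polynomial solvability of convex quadratic programming. \emph{Soviet Math. Dokl.}, 1979.
\bibitem{Kre} M. W. Krentel. On finding and verifying locally optimal solutions. \emph{SIAM J. Comput.}, 1990.
\bibitem{LPL} M. Lohaus, M. Perrot, and U. von Luxburg. Too relaxed to be fair. In \emph{ICML}, 2020.
\bibitem{Meh} R. Mehta. Constant rank two-player games are PPAD-hard. \emph{SIAM J. Comput.}, 2018.
\bibitem{NCG} H. Narasimhan, A. Cotter, and M. Gupta. Optimizing generalized rate metrics through game equilibrium. arXiv:1909.02939, 2019.
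\bibitem{NRT} H. Narasimhan, H. G. Ramaswamy, S. K. Tavker, D. Khurana, P. Netrapalli, and S. Agarwal. Consistent multiclass algorithms for complex metrics and constraints. arXiv:2210.09695, 2022.
\bibitem{Pap} C. H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. \emph{J. Comput. Syst. Sci.}, 1994.
\end{thebibliography}

\appendix
\section{Preliminaries}
\paragraph{The weighted SVM.}
We use the following elementary facts.
\begin{enumerate}
\item[(F1)] By strong convexity, $\reg(\theta;D)\ge\frac12\|\theta-\theta(D)\|_2^2$.
\item[(F2)] On $\Theta$ the surrogates lie in $[0,C]$, where $C=3+2\max_k\E_{D_k}\|z\|_2$. So changing the weights by $t$ in $\ell_1$-norm changes the weighted regret of any model by at most $2Ct$. By (F1), $\theta(p)$ and $\theta(D_\lambda)$ are continuous in the weights.
\item[(F3)] The gradient of $\tR(\cdot\,;D)$ at $0$ is $-\E_Dz$. So $\theta(D)=0$ if and only if $\E_Dz=0$.
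\item[(F4)] $R(-\theta;D)=R(\theta;D^-)=1-R(\theta;D)$, and $\theta(D^-)=-\theta(D)$.
\end{enumerate}
For rational data and weights, $\theta(D)$ solves a convex quadratic program and can be computed exactly in polynomial time \cite{KTK}.

\begin{lem}\label{lem:sub}
Every $\epsilon$-Nash equilibrium satisfies
\[
\psi(\bR(\mu))\le\psi(r)+\lambda\cdot(\bR(\mu)-r)+2\epsilon\qquad\text{for all }r\in\R_+^K.
\]
Conversely, if $\lambda\in\Lambda$ is a subgradient of $\psi$ at $\bR(\mu)$ and \eqref{n1} holds, then $(\mu,\bR(\mu),\lambda)$ is an $\epsilon$-Nash equilibrium.
\end{lem}
\begin{proof}
Let $\lambda'\in\Lambda$ be a subgradient at $\bR(\mu)$. Then $\psi(\bR(\mu))\le\psi(\xi)+\lambda'\cdot(\bR(\mu)-\xi)$. Apply \eqref{n3} and then \eqref{n2}. For the converse, \eqref{n2} and \eqref{n3} hold with no error.
\end{proof}

\paragraph{Randomized rounding.}
For a mesh $h>0$ and $w\in\R^n$, let $\langle w\rangle=h\lfloor w/h+U\mathbf 1\rfloor$, where $U$ is uniform on $[0,1)$ and the floor is taken in each coordinate. This random grid point takes at most $n+1$ values, all within $h$ of $w$ in $\ell_\infty$-norm. It keeps the coordinates of $w$ that are multiples of $h$. Using the same $U$ gives $\P(\langle w\rangle\ne\langle w'\rangle)\le\|w-w'\|_1/h$. Replacing $U$ by $1-U$ shows that $\langle-w\rangle$ and $-\langle w\rangle$ have the same law.

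\paragraph{Complete problems.}
In the first two problems, a Boolean circuit computes a labeling $\chi$ of $\{0,\dots,M\}^2$, with $M$ in binary.
\begin{itemize}
\item \textsc{2D-Brouwer} is PPAD-complete \cite{CD}. The labels are $1,2,3$. A boundary point $y$ has label $2$ if $y_2=0$, label $1$ if $y_1=0<y_2$, and label $3$ otherwise. The task is to find a unit square whose corners carry all three labels.
\item \textsc{2D-Tucker} is PPA-complete \cite{Pap,ABB}. The labels are $\pm1,\pm2$, and $\chi((M,M)-y)=-\chi(y)$ on the boundary. The task is to find two points at $\ell_\infty$-distance $1$ with opposite labels.
\item \textsc{Pure-Circuit} is PPAD-complete \cite{DFHM}. Each of $n$ nodes is an output of exactly one gate, and must be given a value in $\{0,1,\bot\}$. A NOR gate must output $1$ if both inputs are $0$, and $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input if the input does.
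\end{itemize}
We also use that finding an approximate fixed point of a polynomial-time computable Lipschitz map from a cube to itself is in PPAD, with the accuracy and the Lipschitz constant in binary \cite{Pap,EY}.

\paragraph{From labelings to linear circuits.}
For a label $c$ and $x\in[0,M]^2$, put
\[
h_c(x)=\max_{y:\chi(y)=c}\left(\tfrac34-\|x-y\|_\infty\right)_+ ,
\]
with $h_c=0$ if the label is unused. Call a grid point $y$ \emph{near} $x$ if $\|x-y\|_\infty<3/4$. The points near $x$ lie in one unit square, and they share every integer coordinate of $x$. Each $h_c$ is $1$-Lipschitz, and $\max_ch_c(x)\ge1/4$.

\begin{lem}\label{lem:bump}
A linear circuit for $h_c$ on $[0,M]^2$ can be constructed in polynomial time.
\end{lem}
\begin{proof}
Fix $\pi\in\{0,1\}^2$ and the least $n$ with $2^n>M+2$. Let $t$ be a coordinate of $x+\pi$. The reflections $t\mapsto|t-2^l|$, for $l=n-1,\dots,1$, preserve the distance to the even integers and end in $[0,2]$. Applying $t\mapsto\min(t,2-t)$ then gives this distance exactly.

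Next put $t_n=t+1$, and for $l=n-1,\dots,1$ put
\[
\beta_l=\min\{1,\,4(t_{l+1}-2^l)_+\},\qquad t_l=t_{l+1}-2^l\beta_l .
\]
If $t$ is within $3/4$ of an even integer $e$, then $t_n\in[e+\frac14,e+\frac74]$, and by induction the $\beta_l$ are the binary digits of $e$.

Let $e$ now denote the pair of even integers read from the two coordinates. Feed its digits to a Boolean circuit that tests whether $e-\pi$ is a grid point with label $c$. Implement AND, OR and NOT by $\min$, $\max$ and $1-(\cdot)$, so that the output always lies in $[0,1]$. Take the minimum of this output and $(3/4-s)_+$, where $s$ is the larger of the two distances. If $s\ge3/4$ the result is $0$, and otherwise all digits are correct. The maximum over the four choices of $\pi$ is $h_c(x)$.
\end{proof}

\section{Proof of Theorem \ref{thm:exist}}\label{app:exist}
By (F3), $\theta(p)\ne0$ for all $p$. Since the $D_k$ are continuous, $\bR$ is continuous away from $0$. So $p\mapsto\bR(\theta(p))$ is continuous by (F2). On $\Delta_K\times\Lambda$, the correspondence
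\[
(p,\lambda)\mapsto\{p'\in\Delta_K:\|\lambda\|_1p'=\lambda\}\times\big(\partial\psi(\bR(\theta(p)))\cap\Lambda\big)
\]
has a closed graph and non-empty convex values. By Kakutani's theorem it has a fixed point. There $\hat\theta=\theta(p)$ minimizes $\lambda\cdot\tbR$, and Lemma~\ref{lem:sub} gives an exact equilibrium.

For any exact equilibrium and any $\theta$, we have $\lambda\cdot\bR(\hat\theta)\le\lambda\cdot\tbR(\hat\theta)\le\lambda\cdot\tbR(\theta)$. Lemma~\ref{lem:sub} with $r=\tbR(\theta)$ gives the first bound. With $r=\bR(\mu)$ it gives the second.\qed

\section{Proof of Theorem \ref{thm:univ}}\label{app:univ}
An \emph{odd circuit} has gates for addition, multiplication by a rational constant, and $\clip$. It has no constant gates, so it computes an odd function.

\begin{lem}\label{lem:odd}
Given a linear circuit $f$, one can construct in polynomial time an odd circuit $f^\circ$ with one more input, such that $f^\circ(a,1)=f(a)$ for all $a\in[-1,1]^m$.
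\end{lem}
\begin{proof}
Call the new input $c$, and multiply every constant gate by $c$. Express $\max$ and $\min$ through $t\mapsto t_+$. Let $T$ bound all gate values on the cube; polynomially many bits suffice for $T$. For $c=1$ and $|t|\le T$ we have $t_+=T(\clip(t/T-c)+c)$.
\end{proof}

\subsection{General Simulation Result}
\begin{lem}\label{lem:sim}
Let an odd circuit with $m$ inputs compute outputs $f_j$, and let $q\in(0,\frac12)$ and $\eta\in(0,1)$ be rational. In polynomial time one can compute rational points $b_1,\dots,b_m$ and $o_j$, a uniform distribution $G=G^-$ on rational points, and rationals $\sigma,\delta\in(0,1)$ with the following property.

Let $I$ be any distribution on $\{\pm b_1,\dots,\pm b_m\}$, and put $a_k=I(b_k)-I(-b_k)$. Let $O$ be any distribution on $\{\sum_jt_jo_j:\|t\|_1\le2\}$, and put $D=qG+qI+(1-2q)O$. Then every $\theta\in\Theta$ with $\reg(\theta;D)\le\delta$ satisfies
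\[
|\theta\cdot o_j/\sigma-f_j(a)|\le\eta\qquad\text{for all }j.
\]
\end{lem}
\begin{proof}
Let $S(u)=u-\clip(u)$, which is the projection of $0$ onto $[u-1,u+1]$. Substitute $\clip(u)=u-S(u)$ and merge the linear gates. The circuit then has inputs $v_1,\dots,v_m$ and gates
\[
v_i=S(u_i),\qquad u_i=\sum_{l<i}\beta_{il}v_l\qquad(m<i\le N),
\]
and its outputs are linear forms $c_j\cdot v$. All coefficients have polynomially many bits. We may assume $N>m$. Let $v(a)$ be the vector of values on input $a$.

\textbf{Construction.} Let $\bar\beta\ge1$ bound the $|\beta_{il}|$, and put $E=(1+\bar\beta)^N$. Choose a positive rational $\eta'\le1/N$ with $\eta'\|c_j\|_1\le\eta$ for all $j$, and a positive rational $\omega\le1/2$ with $16\bar\beta\omega^2E^2\le\eta'$. Put $s=q/2$. We work in dimension $N$ and change variables by
\[
\theta_i=s\sqrt{w_i}\,v_i,\qquad w_i=1\ \ (i\le m),\qquad w_i=\omega^{2(i-m)}\ \ (i>m).
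\]
Let $b_k=e_k/2$, where $e_k$ is the $k$th basis vector. Define $g_i$ by $\theta\cdot g_i=v_i-u_i$, and let $G=\U\{\pm g_i:i>m\}$. Put $\nu=s\omega^N\eta'/4$ and $\delta=\nu^2/2$. Define $o_j$ by $\theta\cdot o_j=\sigma\,c_j\cdot v$, with $\sigma$ small enough that all $\|o_j\|_2\le\nu/2$.

The points of $I$ and $O$ have norm at most $1/2$, so their hinge losses are linear on $\Theta$. Also $(1-t)_++(1+t)_+=2+(|t|-1)_+$. Hence, on $\Theta$,
\begin{align}
\tR(\theta;D)&=1+s^2H(v)-(1-2q)\,\theta\cdot\E_Oz,\label{eq:obj}\\
H(v)&=\frac12\sum_{i=1}^Nw_iv_i^2-\sum_{k=1}^ma_kv_k+\kappa\sum_{i>m}(|v_i-u_i|-1)_+,\notag
\end{align}
where $\kappa=2/(q(N-m))>1/N$.

\textbf{The minimizer of $H$.} Let $\hat v$ minimize $H$, let $\hat u_i$ be the corresponding values of $u_i$, and put $V=\|\hat v\|_\infty$. By optimality, there are subgradients $\alpha_i$ of $\kappa(|\cdot|-1)_+$ at $\hat v_i-\hat u_i$, for $i>m$, such that
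\begin{equation}\label{eq:foc}
\hat v_i=a_i+t_i\ \ (i\le m),\qquad w_i(t_i-\hat v_i)=\alpha_i\ \ (i>m),\qquad
t_i:=\frac1{w_i}\sum_{l>\max(i,m)}\beta_{li}\alpha_l .
\end{equation}
We have $\sum_{l>\max(i,m)}w_l\le2\omega^2w_i$ and $4\bar\beta\omega^2\le1$. Downward induction on $i$ therefore gives
\[
|t_i|\le4\bar\beta\omega^2V\quad\text{for all }i,\qquad|\alpha_i|\le2Vw_i\quad\text{for }i>m.
\]

Each $\alpha_i$ is zero or has the sign of $\hat v_i-\hat u_i$. By \eqref{eq:foc}, $\hat v_i$ thus lies between $t_i$ and $\hat u_i$ when $i>m$. For all $i$ it follows that
\[
|\hat v_i|\le1+4\bar\beta\omega^2V+\bar\beta\sum_{l<i}|\hat v_l| .
\]
Hence $V\le E(1+4\bar\beta\omega^2V)\le E+V/2$, so $V\le2E$.

Now $|\alpha_i|\le4E\omega^2<\kappa$, which forces $|\hat v_i-\hat u_i|\le1$. Then \eqref{eq:foc} says that $\hat v_i$ is the projection of $t_i$ onto $[\hat u_i-1,\hat u_i+1]$, and so $|\hat v_i-S(\hat u_i)|\le|t_i|$. Every input and every gate is therefore correct up to $8\bar\beta\omega^2E$. Since $S$ is $1$-Lipschitz, the errors obey the same recursion as above, and
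\[
\|\hat v-v(a)\|_\infty\le8\bar\beta\omega^2E^2\le\eta'/2 .
\]

\textbf{Near-minimizers of the SVM.} The point $\theta(D)$ is interior to $\Theta$, so it minimizes the right side of \eqref{eq:obj} over all of $\R^N$. The function $s^2H$ is $1$-strongly convex in $\theta$, and the last term of \eqref{eq:obj} has gradient norm at most $\nu$. So $\theta(D)$ is within $\nu$ of the model that corresponds to $\hat v$. By (F1), a model with regret at most $\delta$ is within $\nu$ of $\theta(D)$. Its coordinates $v$ satisfy $\|v-\hat v\|_\infty\le2\nu/(s\omega^N)=\eta'/2$. Thus $\|v-v(a)\|_\infty\le\eta'$, and the claim follows.
\end{proof}

\subsection{Corollary for $K$ Rates}
\begin{proof}[Proof of Theorem \ref{thm:univ}]
Let $n=\lceil6/\gamma\rceil$. Apply Lemma~\ref{lem:sim} with $q=\eta=1/n$ to the odd circuit with outputs $\sum_la_l$ and $f_k^\circ(a,\sum_la_l)$, $k\in[K]$. Call the output points $o_0,\dots,o_K$ and the tolerance $\delta_0$. On $\Delta_K$ these outputs equal $1$ and $f_k(a)$. Put
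\[
D_k=qG+q\,\U\{b_k\}+(1-2q)O_k,\qquad O_k=\U\{(j/n)\,o_0-o_k:j\in[n]\}.
\]
Each $D_k$ is uniform on a multiset of polynomial size. The mixture $D_p$ has the form in the lemma, with $a=p$.

If $\reg(\theta;D_p)\le\delta_0$, the $j$th point $z$ of $O_k$ has $\theta\cdot z/\sigma$ within $2/n$ of $j/n-f_k(p)$. So $|R(\theta;O_k)-f_k(p)|\le3/n$, and $|R_k(\theta)-f_k(p)|\le5/n$. Take $\delta=\delta_0/n$. If $\reg(\mu;D_p)\le\delta$, Markov's inequality shows that $\mu$ puts mass at most $1/n$ on the other models. The total error is at most $6/n\le\gamma$. Finally, $R(\theta;G)=1/2$ by (F4), so $R_k(\theta)\ge1/(2n)\ge\gamma/14$.
\end{proof}

\section{Proof of Theorem \ref{thm:ppad}}\label{app:ppad}
\subsection{Upper Bounds}
For $w\in\R_+^K$, let $\mu_w$ be the law of the best response to $\langle w\rangle$, taking the best response to $0$ to be $\theta=0$. By (F2), $\mu_w$ satisfies \eqref{n1} for $\lambda=w$ with error at most $2CKh$. The map $w\mapsto\bR(\mu_w)$ is computable in polynomial time and has Lipschitz constant $O(K/h)$.

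Put $F(w)=\nabla\psi(\bR(\mu_w))$, and choose $h$ with $2CKh\max(1,L)\le\epsilon/4$. The map $F$ sends $[0,\lceil L\rceil]^K$ into itself. Finding $w$ with $\|F(w)-w\|_1\le\epsilon/(8C)$ is therefore in PPAD. By (F2) and Lemma~\ref{lem:sub}, $(\mu_w,\bR(\mu_w),F(w))$ is then an $\epsilon/2$-Nash equilibrium. We round $F(w)$ down to a non-negative rational vector. If the rounding error is $t$ in $\ell_1$-norm, this adds at most $2Ct$ to \eqref{n1} and $t$ to \eqref{n2}.

For $K=2$, take $w=(t,1-t)$ and put $g(t)=(1-t)F_1(w)-tF_2(w)$. Then $g(0)\ge0\ge g(1)$. Bisection finds $t$ with $|g(t)|\le\epsilon/(16C)$ in polynomially many steps. The vector $F(w)$ is within $2|g(t)|$ of $\|F(w)\|_1w$ in $\ell_1$-norm, and $\|F(w)\|_1\le L$. The same argument then gives an $\epsilon$-Nash equilibrium.

For $\psi$ that is not smooth, Kakutani's theorem applied to $w\mapsto\partial\psi(\bR(\mu_w))\cap\Lambda$ on $\Lambda$ still shows that $\epsilon$-Nash equilibria exist. We use this in Appendix~\ref{app:many}.

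\subsection{Hardness}
\textbf{Constants depending on $\psi$.} Let $r^\circ=\frac12\mathbf1$. Since $K\ge3$, there are independent vectors $d_1,d_2$ orthogonal to a subgradient of $\psi$ at $r^\circ$. Put $d_3=-d_1-d_2$, and scale so that all $\|d_c\|_\infty<1/6$. Let
\[
T=\{t\in[0,\tfrac34]^3:\min_ct_c=0,\ \max_ct_c\ge\tfrac14\}.
\]
For $t\in T$ the vector $\sum_ct_cd_c$ is non-zero and orthogonal to the subgradient. By strict convexity and compactness, there is a $\gamma_0>0$ with
\begin{equation}\label{eq:gap}
\psi\Big(r^\circ+\sum_ct_cd_c\Big)\ge\psi(r^\circ)+\gamma_0\qquad(t\in T).
\end{equation}
After decreasing $\gamma_0$, this remains true when $d_1,d_2$ are moved to nearby rational vectors. Fix a positive rational $\gamma<\min\{1,\gamma_0/(6L)\}$. Put $\gamma_1=\psi(\frac\gamma{14}\mathbf1)-\psi(0)$, which is positive by monotonicity and strict convexity.

\textbf{Construction.} Take an instance of \textsc{2D-Brouwer}. For $p\in\Delta_K$ and $i=1,2$, let $x_i(p)$ be the projection of $(M/\gamma)\,p\cdot d_i$ onto $[0,M]$. Put
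\[
f(p)=r^\circ+\sum_{c=1}^3h_c(x(p))\,d_c\ \in[0,1]^K .
\]
By Lemma~\ref{lem:bump} this is a linear circuit. Apply Theorem~\ref{thm:univ} to $f$ and $\gamma$, and choose a rational $0<\epsilon\le\min\{\gamma_1/4,\ \gamma_1\delta/2,\ \gamma_0/20\}$.

We claim that $p\cdot d_c>\gamma$ implies $h_c(x(p))=0$. For $c\in\{1,2\}$ we then have $x_c=M$, and label $c$ does not occur on that side of the grid. For $c=3$, one of $p\cdot d_1$ and $p\cdot d_2$ is negative. So $x_1=0$ or $x_2=0$, and label $3$ does not occur on those sides. The claim gives $p\cdot(f(p)-r^\circ)\le3\gamma$ for every $p$.

\textbf{Decoding.} Let $(\mu,\xi,\lambda)$ be an $\epsilon$-Nash equilibrium. Lemma~\ref{lem:sub} with $r=0$ gives
\[
\|\lambda\|_1\ge\lambda\cdot\bR(\mu)\ge\gamma_1-2\epsilon\ge\gamma_1/2.
\]
Put $p=\lambda/\|\lambda\|_1$. By \eqref{n1}, $\reg(\mu;D_p)\le\delta$, and so $\|\bR(\mu)-f(p)\|_\infty\le\gamma$. Lemma~\ref{lem:sub} with $r=r^\circ$ now gives
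\[
\psi(f(p))\le\psi(r^\circ)+\lambda\cdot(\bR(\mu)-r^\circ)+2\epsilon+L\gamma\le\psi(r^\circ)+5L\gamma+2\epsilon<\psi(r^\circ)+\gamma_0 .
\]
By \eqref{eq:gap}, $(h_c(x(p)))_c\notin T$. Its largest entry is at least $1/4$, so all three entries are positive. The grid points near $x(p)$ therefore carry all three labels, and they lie in one unit square.\qed

\section{Proof of Theorem \ref{thm:many}}\label{app:many}
\textbf{Construction.} Take an instance of \textsc{Pure-Circuit} with $n$ nodes. We use coordinates $0,\dots,n$ and $K=2n$ groups. Put $q=1/1000$, $\beta=q/n$ and $\zeta=q\beta/8$. When $\theta_0>0$, write $t_j=\theta_j/(\beta\theta_0)$.

For $[a,b]\subseteq[0,1]$, the \emph{ruler} $T_j[a,b]$ is uniform on the points $\zeta(\beta s\,e_0-e_j)$, where $s$ ranges over the midpoints of $1/q$ equal subintervals of $[a,b]$. If $\theta_0>0$, its error rate is the fraction of midpoints below $t_j$, with a tie counting one half. This rate is $0$ for $t_j\le a$, is $1$ for $t_j\ge b$, and is within $q$ of $(t_j-a)/(b-a)$ in between.

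Define a distribution $V_i$ for each node. If $i$ is the output of a NOR gate with inputs $u,v$, put $V_i=\frac12T_u[0.6,0.9]^-+\frac12T_v[0.6,0.9]^-$. For the two outputs of a PURIFY gate with input $u$, use $T_u[0.6,0.75]$ and $T_u[0.75,0.9]$. Let
\[
W_i=R(\theta;T_i[0,1]),\qquad F_i=W_i-R(\theta;V_i),\qquad Q_i=\tfrac12T_i[0,1]+\tfrac12V_i^- .
\]
Then $R(\theta;Q_i)=(1+F_i)/2$. The two groups of node $i$ are
\begin{align*}
D_{i1}&=q\,\U\{(e_0+e_i)/4\}+(\tfrac12-q)\,\U\{\zeta e_0\}+\tfrac12Q_i^-,\\
D_{i2}&=q\,\U\{(e_0-e_i)/4\}+(\tfrac12-q)\,\U\{\zeta e_0\}+\tfrac12Q_i .
\end{align*}
For every $\theta$ we have $R_{i1}+R_{i2}\ge1/2$. If $\theta_0\le0$, this sum is at least $1-q$. If $\theta_0>0$, then
\begin{equation}\label{eq:rates}
R_{i1}-\tfrac14(1-F_i)\in[0,q],\qquad R_{i2}-\tfrac14(1+F_i)\in[0,q].
\end{equation}

\textbf{Part (a).} All points have norm at most $1/2$, so the hinge loss is linear on $\Theta$ and $\theta(p)=\E_{D_p}z$. Put $\pi_i=p_{i1}-p_{i2}$. The coordinates of $\theta(p)$ satisfy $\theta_0\in[q/8,3q/8]$ and $|\theta_i-q\pi_i/4|\le\zeta$. If $\pi_i\le-\beta$, then $t_i\le0$, so $W_i=0$ and $F_i\le0$. If $\pi_i\ge2\beta$, then $t_i\ge1$, so $W_i=1$ and $F_i\ge0$. In all cases $\pi_iF_i\ge-2\beta$. By \eqref{eq:rates},
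\[
p\cdot\bR(\theta(p))\le\tfrac14+q-\tfrac14\sum_i\pi_iF_i\le\tfrac14+q+\tfrac12n\beta\le0.252 .
\]

\textbf{Part (b).} Put $\varrho=\beta q^2/300$ and $\epsilon=q\varrho^2/32$. Equilibria exist by Appendix~\ref{app:ppad}. For any of them, Lemma~\ref{lem:sub} with $r=0$ gives
\[
\tfrac14\le\max_kR_k(\mu)\le\lambda\cdot\bR(\mu)+2\epsilon .
\]
So $1/8\le\|\lambda\|_1\le1$. With $p=\lambda/\|\lambda\|_1$ and $\hat\theta=\theta(p)$, (F1) gives $\E_\mu\|\theta-\hat\theta\|_2^2\le16\epsilon$. Hence $\|\theta-\hat\theta\|_2\le\varrho$ except with probability $q/2$.

Within a ruler, the values $\hat\theta\cdot z/\zeta$ are spaced at least $0.15q\cdot\beta q/8>4\varrho$ apart. Moving the model by $\varrho$ changes each value by at most $2\varrho$, and keeps $\theta_0>0$. So at most one point of each ruler changes status, and each $R_k$ changes by at most $3q/2$. It follows that $\|\bR(\mu)-\bR(\hat\theta)\|_\infty\le2q$, and
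\[
\max_kR_k(\hat\theta)\le p\cdot\bR(\hat\theta)+4q+2\epsilon\le0.26 .
\]

\textbf{Part (c).} Suppose that $\max_kR_k(\theta)\le0.27$. Then $\theta_0>0$, and \eqref{eq:rates} gives $|F_i|\le0.08$ for all $i$. Assign node $i$ the value $0$ if $t_i\le0.6$, the value $1$ if $t_i\ge0.9$, and $\bot$ otherwise. If $R(\theta;V_i)\le1/2$, then $W_i\le0.58$ and node $i$ gets $0$. If $R(\theta;V_i)=1$, then $W_i\ge0.92$ and node $i$ gets $1$.

At a NOR gate, $R(\theta;V_i)$ equals $1$ when both inputs are $0$, and is at most $1/2$ when some input is $1$. At a PURIFY gate, both ruler rates equal the input when it is $0$ or $1$. In addition, the first rate is $1$ if $t_u\ge0.75$, and the second is $0$ otherwise. So every gate is satisfied.\qed

\section{Proof of Theorem \ref{thm:fair}}\label{app:fair}
The mean of $D_\lambda$ is $\sum_j\lambda_j\E_{D_j}z\ne0$, so $\theta(D_\lambda)\ne0$ by (F3). Hence $\gamma_j(\lambda)=\Gamma_j(\theta(D_\lambda))$ is continuous on $\mathcal H$. Define $\Phi:\mathcal H\to\R^J$ by
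\[
\Phi_j(\lambda)=\gamma_j(\lambda)-\clip_\tau(\gamma_j(\lambda)+\lambda_j).
\]
Dropping $\lambda_0$ identifies $\mathcal H$ with the unit $\ell_1$-ball of $\R^J$, whose boundary is $\{\lambda_0=0\}$. On the boundary $D_{-\lambda}=D_\lambda^-$, so $\Phi(-\lambda)=-\Phi(\lambda)$ by (F4). By the Borsuk--Ulam theorem, a continuous map from this ball to $\R^J$ that is odd on the boundary has a zero. At a zero $|\gamma_j|\le\tau$. If $\lambda_j\ne0$ the projection is active, so $\gamma_j=\tau\operatorname{sign}\lambda_j$.

For the last claim, write
\[
R(\cdot\,;D_\lambda)=\lambda_0R(\cdot\,;D_0)+\tfrac12\sum_{j=1}^J\big(|\lambda_j|+\lambda_j\Gamma_j(\cdot)\big).
\]
A feasible $\mu$ has $\lambda_j\Gamma_j(\mu)\le\tau|\lambda_j|=\lambda_j\Gamma_j(\hat\theta)$. So $R(\hat\theta;D_\lambda)\le R(\mu;D_\lambda)+\rho$ implies $\lambda_0R(\hat\theta;D_0)\le\lambda_0R(\mu;D_0)+\rho$.\qed

\section{Proof of Theorem \ref{thm:ppa}}\label{app:ppa}
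\subsection{Upper Bounds}
For $w\in[-1,1]^J$, let $\lambda(w)\in\mathcal H$ be the $\ell_1$-normalization of $(1-\|w\|_\infty,w)$. This map is Lipschitz. Let $\mu_w$ be the law of $\theta(D_{\lambda(\langle w\rangle)})$, where $1/h$ is an integer. By (F2), taking $h$ to be a small multiple of $\epsilon/C$ gives $\reg(\mu_w;D_{\lambda(w)})\le\epsilon$. Put
\[
\Phi_j(w)=\Gamma_j(\mu_w)-\clip_\tau(\Gamma_j(\mu_w)+\lambda_j(w)).
\]
This map is computable in polynomial time and has Lipschitz constant $O(1/h)$. By (F4) and the symmetry of the rounding, it is odd on the boundary of the cube.

Any $w$ with $\|\Phi(w)\|_\infty\le\epsilon/2$ gives a feasible $\epsilon$-equilibrium. First, $|\Gamma_j|\le\tau+\epsilon/2$. If $|\lambda_j|>\epsilon/2$, the projection equals $\tau\operatorname{sign}\lambda_j$, so $\lambda_j\Gamma_j\ge\tau|\lambda_j|-\epsilon/2$. Otherwise $\lambda_j\Gamma_j\ge-\epsilon/2\ge\tau|\lambda_j|-\epsilon$.

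For $J=1$ we have $\Phi(-1)=-\Phi(1)$, and bisection finds such a $w$. For $J=2$, take a symmetric grid so fine that $\Phi$ changes by at most $\epsilon/2$ between neighbors, including diagonal ones. Label a point by $\pm j$, where $j$ is the first index maximizing $|\Phi_j|$ and the sign is that of $\Phi_j$. Label the zeros of $\Phi$ by any fixed rule that is antipodal on the boundary. This is an instance of \textsc{2D-Tucker}, and neighbors with opposite labels have $\|\Phi\|_\infty\le\epsilon/2$.

\subsection{An Odd Circuit for Tucker's Lemma}
In Appendix~\ref{app:univ} the sum of the weights supplied the constant $1$. With signed multipliers no such constant exists, because the game is symmetric when $\lambda_0=0$. The next lemma removes the need for one. Let $\mathbb S=\{\lambda\in\R^3:\|\lambda\|_1=1\}$.

\begin{lem}\label{lem:tucker}
Given an instance of \textsc{2D-Tucker}, one can construct in polynomial time an odd circuit $\bar f:\R^3\to\R^2$ such that any rational $\lambda\in\mathcal H$ with $\|\bar f(\lambda)\|_\infty<1/8$ yields a solution in polynomial time.
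\end{lem}
\begin{proof}
For $\lambda\in\mathbb S$ put
\[
x(\lambda)=\tfrac M2(1+\lambda_1+\lambda_2,\ 1+\lambda_1-\lambda_2),\qquad
\varphi(\lambda)=(h_1-h_{-1},\ h_2-h_{-2})(x(\lambda)).
\]
Suppose that $\|\varphi(\lambda)\|_\infty<1/4$. Some label $c$ has $h_c\ge1/4$, and then $h_{-c}>0$. So two grid points near $x(\lambda)$ have opposite labels.

We first extend $\varphi$ from $\mathcal H$ to an odd function on $\mathbb S$. We have $x(-\lambda)=(M,M)-x(\lambda)$, and $x(\lambda)$ is at distance $M|\lambda_0|/2$ from the boundary of the square. Viewed as a function of $x$, each coordinate of $\varphi(\lambda)+\varphi(-\lambda)$ is $4$-Lipschitz. It vanishes on the boundary, because the labels there are antipodal. So its absolute value is at most $2M|\lambda_0|$. Define
\[
f_j(\lambda)=\varphi_j(\lambda)-\clip_{2M(-\lambda_0)_+}\big(\varphi_j(\lambda)+\varphi_j(-\lambda)\big).
\]
This is a linear circuit. It equals $\varphi(\lambda)$ for $\lambda_0\ge0$ and $-\varphi(-\lambda)$ for $\lambda_0\le0$. Thus $f$ is odd on $\mathbb S$, with values in $[-1,1]^2$.

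The odd circuit $f^\circ$ of Lemma~\ref{lem:odd} is now correct for either sign of its extra input, since
\[
f^\circ(\lambda,-1)=-f^\circ(-\lambda,1)=-f(-\lambda)=f(\lambda)\qquad(\lambda\in\mathbb S).
\]
Any three of the forms $\ell_t(\lambda)=\lambda_0+t\lambda_1+t^2\lambda_2$, $t\in[32]$, are linearly independent. By compactness, there is a rational constant $\beta>0$ such that at each $\lambda\in\mathbb S$ at most two of them have $|\ell_t(\lambda)|<\beta$. Put
\[
\bar f_j(\lambda)=\frac1{32}\sum_{t=1}^{32}\clip\Big(f_j^\circ\big(\lambda,\clip(\ell_t(\lambda)/\beta)\big)\Big).
\]
This is an odd circuit. On $\mathbb S$, all but at most two terms equal $f_j(\lambda)$, and all lie in $[-1,1]$. So $\|\bar f-f\|_\infty\le1/8$ on $\mathbb S$. For $\lambda\in\mathcal H$, the bound $\|\bar f(\lambda)\|_\infty<1/8$ therefore implies $\|\varphi(\lambda)\|_\infty<1/4$.
\end{proof}

\subsection{Hardness for Equalized Odds}
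Fix a positive rational $q<(1-\tau)/6$. Apply Lemma~\ref{lem:sim} with $\eta=1/16$ to the circuit $a\mapsto\bar f(2a)$, and call its input points $b_0,b_1,b_2$. The training set has four cells of equal size. The positive examples of the two groups have feature distributions $A_1,B_1$, and their negative examples have $A_2,B_2$, where
\begin{align*}
A_1&=qG+q\,\U\{b_0,-b_1\}+(1-2q)\,\U\{o_1\},\\
B_1&=qG+q\,\U\{b_0,b_1\}+(1-2q)\,\U\{-o_1\},\\
A_2&=qG+q\,\U\{-b_0,-b_2\}+(1-2q)\,\U\{o_2\},\\
B_2&=qG+q\,\U\{-b_0,b_2\}+(1-2q)\,\U\{-o_2\}.
\end{align*}
Then $D_0=\frac14(A_1+B_1+A_2^-+B_2^-)$. Since $G=G^-$, the distributions $D_0,D_1,D_2$ all have the form in Lemma~\ref{lem:sim}, with input vectors $a=(\frac12,0,0)$, $(0,\frac12,0)$ and $(0,0,\frac12)$, respectively. Reflection preserves this form and negates $a$. So $D_\lambda$ has this form with $a=\lambda/2$.

Let $(\mu,\lambda)$ be a feasible $\epsilon$-equilibrium with $\epsilon=q\delta$. Suppose that $|\bar f_j(\lambda)|\ge1/8$ for some $j$, and let $s$ be the sign of $\bar f_j(\lambda)$. By Lemma~\ref{lem:sim}, every $\theta$ with $\reg(\theta;D_\lambda)\le\delta$ has $s\,\theta\cdot o_j>0$. The gate examples contribute nothing to the disparity, and the input examples contribute at most $q$ in absolute value. So $s\,\Gamma_j(\theta)\ge1-3q$ for these models. By Markov's inequality, $\mu$ puts mass at most $q$ on the others. Hence
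\[
s\,\Gamma_j(\mu)\ge1-5q>\tau+\epsilon,
\]
which contradicts feasibility. Therefore $\|\bar f(\lambda)\|_\infty<1/8$, and Lemma~\ref{lem:tucker} gives a solution of the \textsc{2D-Tucker} instance.\qed

\end{document}
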